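# Differentiability and Linear Tangents of Compactly Lipschitzian Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** – We ask whether Thibault's compactness condition on difference quotients forces a mapping to have a linear part. For a complete metrizable range space $F$, Rademacher's theorem holds for strictly lipschitzian mappings on separable Banach spaces if and only if the dual of $F$ separates points. If no nonzero subspace of a topological vector space $F$ has trivial dual, a mapping into $F$ which is compactly lipschitzian at a single point has a linear tangent there, that is, a linear pointwise limit of difference quotients. For such an $F$, a local homeomorphism from $E$ to $F$ which is strictly lipschitzian together with its inverse, at one pair of corresponding points, yields a linear isomorphism. In the Orlicz space $L_\phi(0,1)$ of a concave function $\phi$, linear tangents always exist if and only if $\int_1^\infty\phi(s)s^{-2}ds=\infty$. For each $0<p<1$ the isomorphism theorem fails for some separable $p$-Banach spaces.

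## Introduction.

Compactly lipschitzian and strictly lipschitzian mappings were introduced by THIBAULT [18] in order to extend Clarke's subdifferential to vector-valued functions. His definitions are made for arbitrary topological vector spaces, without local convexity. To a mapping $f$ he attaches the sets $D_f(\bar x;v)$ of limits of difference quotients, and he obtains linear mappings from these sets by using an order on the range space. Our question is whether compactness alone produces linear mappings. Must $f$ be differentiable somewhere? Must at least one limit of its difference quotients be linear? Are two spaces isomorphic when they are homeomorphic by such mappings?

For mappings which are only Lipschitz much is known. The generalized Jacobians of THIBAULT [19] and of PÁLES and ZEIDAN [13] rest on assumptions of Radon–Nikodym type on the range space. ALBIAC, ANSORENA and WALD [3] have recently proved that every quasi-Banach space which is not locally convex contains a nowhere differentiable Lipschitz curve, and they ask which additional conditions on a curve restore differentiability. KALTON [10] had shown that complete metrizable spaces with trivial dual contain nonconstant curves with zero derivative. Lipschitz homeomorphic spaces which are not isomorphic were found by AHARONI and LINDENSTRAUSS [1] among nonseparable Banach spaces, and by ALBIAC and KALTON [4] among separable quasi-Banach spaces (see also [2]). Separable Banach examples are given in the preprints [12] and [17].

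The first section defines tangent mappings. In § 2 we show that linear tangents exist whenever no nonzero subspace of the range space has trivial dual, and we deduce the isomorphism theorem. This covers all locally convex spaces, without separability, completeness or the Radon–Nikodym property. Thus no homeomorphism between the spaces of [1], [12] or [17] is strictly lipschitzian together with its inverse at even one pair of corresponding points.

The third section contains the main result: among complete metrizable range spaces, Rademacher's theorem for strictly lipschitzian mappings characterizes those whose dual separates points. Sufficiency is a short argument of a familiar kind. The work lies in constructing, in every other such space, a nowhere differentiable curve whose chords have their slopes in one compact set. The condition is much weaker than the one found in [3] for Lipschitz curves, namely local convexity with the Radon–Nikodym property.

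In § 4 we determine the concave Orlicz spaces in which linear tangents always exist. Some of them have trivial dual, so the sufficient condition of § 2 is not necessary. We do not have a characterization valid for all spaces. In § 5 we show that the isomorphism theorem needs some assumption on the spaces. This strengthens the theorem of [4].

All topological vector spaces are real and Hausdorff, and $F'$ is the continuous dual of $F$. An *F-space* is a complete metrizable topological vector space.

## 1. – Tangent mappings.

Let $f$ be a mapping of a topological vector space $E$ into another one $F$. For $t>0$ put
$$q_f(t,x;v)=t^{-1}[f(x+tv)-f(x)].$$

**1.1. DEFINITIONS** ([18]). – The mapping $f$ is *compactly lipschitzian* at $\bar x$ if for each $v\in E$ there is a compact set $K(v)\subset F$ such that
$$q_f(t,x;v)\in K(v)+r(t,x;v)$$
for $(t,x)$ near $(0,\bar x)$, where $r(t,x;v)\to0$ as $t\downarrow0$, $x\to\bar x$.

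It is *strictly lipschitzian* at $\bar x$ if moreover $K$ and $r$ can be chosen with the following properties. The inclusion holds for all $t\in\,]0,1]$ and all $(x,v)$ in a neighborhood of $(\bar x,0)$. The multifunction $K$ is upper semicontinuous at the origin, with $K(0)=\{0\}$. Finally $r(t,x;v)\to0$ as $(t,x,v)\to(0,\bar x,0)$.

A mapping which is strictly lipschitzian at $\bar x$ is continuous there [18, 1.3], and the definition gives
$$q_f(t,x;v)\to0\quad\text{as } t\downarrow0,\ x\to\bar x,\ v\to0. \tag{1}$$

Our counterexamples will have a stronger property. We say that $f$ has *compact slopes* if $\{q_f(t,x;v)\mid t>0,\ x\in E\}$ is relatively compact for each $v$. Suppose in addition that $E=\mathbb R$, or that $f$ is a Lipschitz mapping between quasi-normed spaces. Then $f$ is strictly lipschitzian at every point: take for $K(v)$ the closure of the above set, and $r=0$.

**1.2. DEFINITIONS.** – A net $(t_j,x_j)$ is *admissible* if $t_j>0$, $t_j\to0$ and $x_j\to\bar x$. A *tangent* of $f$ at $\bar x$ is a pointwise limit of the mappings $q_f(t_j,x_j;\cdot)$ along an admissible net. The set of tangents is denoted by $\mathcal Tf(\bar x)$.

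We give $F^E$ the product topology and put $\Phi_{s,a}g=q_g(s,a;\cdot)$ for $s>0$ and $a\in E$. The transformations $\Phi_{s,a}$ are continuous, they fix the linear mappings, and
$$\Phi_{s,a}\Phi_{t,x}=\Phi_{st,\,x+ta}. \tag{2}$$
A subset of $F^E$ is *stable* if its elements vanish at the origin and every $\Phi_{s,a}$ maps it into itself.

**1.3. PROPOSITION.** – *Let $f$ be compactly lipschitzian at $\bar x$. Every admissible net has a subnet along which $q_f(t_j,x_j;\cdot)$ converges pointwise. The set $\mathcal Tf(\bar x)$ is nonempty, compact and stable. If $f$ is strictly lipschitzian at $\bar x$, every tangent is continuous at the origin.*

PROOF. – Take a universal subnet. For each $v$ the net $q_f(t_j,x_j;v)-r(t_j,x_j;v)$ is eventually in $K(v)$, so it converges. This proves the first assertion.

The set $\mathcal Tf(\bar x)$ consists of the cluster points of $\Phi_{t,x}f$ as $(t,x)\to(0,\bar x)$. It is therefore closed, and it is contained in the compact set $\prod_vK(v)$. Stability follows from (2), and the last assertion from (1). $\square$

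In particular Thibault's set $D_f(\bar x;v)$ is $\{g(v)\mid g\in\mathcal Tf(\bar x)\}$.

**1.4. LEMMA.** – *Let $f$ be continuous at $\bar x$, and let $h:F\to G$ be strictly lipschitzian at $f(\bar x)$. Suppose that $q_f(t_j,x_j;\cdot)\to g$ and $q_h(t_j,f(x_j);\cdot)\to l$ pointwise along an admissible net. Then $q_{h\circ f}(t_j,x_j;\cdot)\to l\circ g$ pointwise.*

PROOF. – Put $y_j=f(x_j)$, $w_j=q_f(t_j,x_j;v)$ and $w=g(v)$. Then
$$q_{h\circ f}(t_j,x_j;v)=q_h(t_j,y_j;w)+q_h(t_j,y_j+t_jw;w_j-w).$$
The last term tends to zero by (1) applied to $h$. $\square$

## 2. – Linear tangents and isomorphisms.

**2.1. DEFINITION.** – The space $F$ has the *tangent property* if, for every vector space $E$, every nonempty compact stable subset of $F^E$ contains a linear mapping.

By proposition 1.3, a mapping into such a space has a linear tangent at each point where it is compactly lipschitzian.

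Two classical ideas are used below. The first, that tangents of tangents are tangents, is familiar from PREISS [14]. The second is linearization by invariant averaging (see [6, ch. 7]). We average only real functions, so no convex hull is taken in $F$.

**2.2. LEMMA.** – *A nonempty compact stable set $\mathcal M\subset F^E$ carries a Radon probability measure $\nu$ invariant under all $\Phi_{s,a}$. For each $v\in E$ the continuous mappings*
$$X(g)=g(v),\qquad X_1(g)=2g(v/2),\qquad X_2(g)=2[g(v)-g(v/2)]$$
*have the same law under $\nu$, and $2X=X_1+X_2$. If $X_1=X_2$ $\nu$-almost everywhere for every $v$, then $\mathcal M$ contains a linear mapping.*

PROOF. – By (2) the $\Phi_{s,a}$ form a group of homeomorphisms of $\mathcal M$. The translations $\Phi_{1,a}$ commute. By the Markov–Kakutani theorem, the probability measures invariant under them form a nonempty weak star compact convex set. The dilations $\Phi_{s,0}$ normalize the translations, so they preserve this set. They also commute, and a second application of the theorem gives $\nu$. The laws agree because $X_1=X\circ\Phi_{1/2,0}$ and $X_2=X\circ\Phi_{1/2,v/2}$.

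Under the last assumption, each closed set $\{g\mid g(v)=2g(v/2)\}$ has full measure and so contains the support of $\nu$. This support is nonempty and stable. Any $g$ in it therefore satisfies $g(a+v)+g(a)=2g(a+v/2)$ for all $a$ and $v$. Since $g(0)=0$, it is additive.

For $t>0$ the vectors $g(tv)/t$ lie in the compact set $X(\mathcal M)$. Hence the additive mapping $t\mapsto g(tv)$ is continuous, and $g$ is linear. $\square$

The assumption of the next theorem says that the *core* of $F$, in the sense of KALTON [10], is $\{0\}$.

**2.3. THEOREM.** – *If no nonzero subspace of $F$ has trivial dual, then $F$ has the tangent property. This is so in particular if $F'$ separates points.*

PROOF. – For $F=\mathbb R$ we apply lemma 2.2, since
$$\int(X_1-X_2)^2d\nu=\int(2X_1^2+2X_2^2-4X^2)\,d\nu=0 .$$

In general, Zorn's lemma allows us to assume that $\mathcal M$ is minimal among nonempty compact stable sets. Let $Z$ be the linear span of the vectors $g(v)-h(v)$, where $g,h\in\mathcal M$ and $v\in E$. All elements of $\mathcal M$ induce the same mapping $\bar g$ of $E$ into the algebraic quotient $F/Z$. By stability $\Phi_{s,a}\bar g=\bar g$. Thus $\bar g$ is additive and positively homogeneous, hence linear. Lift it to a linear mapping $A:E\to F$. Then $g-A$ takes its values in $Z$ for every $g\in\mathcal M$.

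Let $\varphi\in Z'$. The mapping $g\mapsto\varphi\circ(g-A)$ of $\mathcal M$ into $\mathbb R^E$ is continuous and commutes with every $\Phi_{s,a}$. By the scalar case its range contains a linear form. The inverse image of this form is nonempty, compact and stable, so it equals $\mathcal M$. Hence $\varphi$ vanishes on all the vectors $g(v)-h(v)$, and $\varphi=0$.

We have shown that $Z'=\{0\}$. Therefore $Z=\{0\}$ and $\mathcal M=\{A\}$. $\square$

**2.4. THEOREM.** – *Assume that $F$ has the tangent property, for instance that $F$ is locally convex. Let $f:E\to F$ be strictly lipschitzian at $\bar x$, and let $h:F\to E$ be strictly lipschitzian at $\bar y=f(\bar x)$. Suppose that $h\circ f$ is the identity near $\bar x$ and that $f\circ h$ is the identity near $\bar y$. Then $E$ and $F$ are isomorphic topological vector spaces.*

PROOF. – Let $T=\lim q_f(t_j,x_j;\cdot)$ be a linear tangent, and put $y_j=f(x_j)$. Then $y_j\to\bar y$, and eventually $h(y_j)=x_j$. After passing to a subnet, $q_h(t_j,y_j;\cdot)$ converges to a tangent $l$ of $h$. Lemma 1.4, applied in both orders, gives $l\circ T=\mathrm{Id}_E$ and $T\circ l=\mathrm{Id}_F$. Both $T$ and $l=T^{-1}$ are continuous by proposition 1.3. $\square$

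REMARKS.

1) Let $E$ and $F$ be normed, and suppose that $a\|x-y\|\le\|f(x)-f(y)\|\le b\|x-y\|$ near a point where $f$ is compactly lipschitzian, with $a>0$. A linear tangent obeys the same inequalities, so $E$ embeds linearly in $F$ with the same constants.

2) In the ordered setting of [18] one has $f^0(\bar x;v)=\sup D_f(\bar x;v)$. A continuous linear tangent satisfies $Tv\in D_f(\bar x;v)$ for all $v$, so it is a subgradient. Hence $\partial f(\bar x)\neq\emptyset$ whenever $f$ is strictly lipschitzian at $\bar x$ and $F$ has the tangent property. The normality and regularity assumptions of [18, 3.4] are not needed for this.

## 3. – Rademacher's theorem and separation of points.

In this section $F$ is an F-space. Its topology is given by an F-norm $\|\cdot\|$, which is subadditive and satisfies $\|\lambda y\|\le\|y\|$ for $|\lambda|\le1$.

We use the theorem of ARONSZAJN ([5]; see also [6, ch. 6]): a locally Lipschitz real function on a separable Banach space is Gâteaux differentiable outside an Aronszajn null set. These sets form a proper $\sigma$-ideal, and in finite dimension they are the Lebesgue null sets.

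**3.1. THEOREM.** – *For an F-space $F$ the following assertions are equivalent:*

a) *$F'$ separates the points of $F$;*

b) *every mapping of a separable Banach space into $F$ which is strictly lipschitzian at each point is Gâteaux differentiable outside an Aronszajn null set;*

c) *every curve $f:\mathbb R\to F$ with compact slopes has a right or a left derivative at some point.*

The proof depends on a lemma related to the needle points of ROBERTS [15] and to the finite dimensional step of KALTON's construction [10]. The *slope* of a curve $\gamma$ over $[a,b]$ is $(\gamma(b)-\gamma(a))/(b-a)$. Given $e\in F$, we write $d(y)$ for the distance from $y$ to the segment joining $0$ and $e$. For a convex combination we have
$$d\Big(\sum\lambda_iy_i\Big)\le\sum d(y_i). \tag{3}$$
This is useful only when the number of terms is bounded, and the construction is arranged to keep it so.

**3.2. LEMMA.** – *Let $e\in F$ be annihilated by $F'$, and let $\varepsilon>0$. There are an integer $M$ and a curve $\gamma:[0,1]\to F$, affine on each interval $[i/M,(i+1)/M]$, such that:*

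i) *$\gamma(0)=0$ and $\gamma(1)=e$;*

ii) *the slope $y$ of $\gamma$ over each of these intervals satisfies $\|y\|\le\varepsilon$;*

iii) *the slope $y$ of $\gamma$ over any interval satisfies $d(y)\le\varepsilon$.*

PROOF. – Put $\delta=\varepsilon/8$. The convex hull of $\{y\mid\|y\|<\delta\}$ is open, so by the Hahn–Banach theorem it contains $2e$. Write $2e=\sum\lambda_iz_i$ as a convex combination with $\lambda_i>0$ and $\|z_i\|<\delta$. Replace the $\lambda_i$ by nearby rationals $\lambda_i'$ of sum one, and $z_i$ by $\lambda_iz_i/\lambda_i'$. Allowing repetitions, we obtain
$$2e=n^{-1}(z_1+\dots+z_n),\qquad\|z_i\|<\delta .$$

Let $u_1,\dots,u_m$, with $m=2nN$, consist of $nN$ zeros followed by $N$ copies of the block $z_1,\dots,z_n$. Put $y_k=(u_1+\dots+u_k)/k$. Then $y_m=e$, and $y_k=0$ for $k\le nN$. If $k=nN+nl+i$ with $0\le l<N$ and $1\le i\le n$, then
$$y_k=\frac{2nl}{k}\,e+\frac{z_1+\dots+z_i}{k},\qquad 0\le\frac{2nl}k\le1 .$$
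We may therefore fix $N$ so large that $d(y_k)\le\delta$ for all $k$.

We now construct polygonal curves $\gamma_k:[0,1]\to F$ from $0$ to $y_k$. Their breakpoints will be rational, and their sides will have slopes among $u_1,\dots,u_k$. We require that $d(y)\le3\delta$ when $y$ is the slope over an interval containing $0$ or $1$, and that $d(y)\le8\delta$ for every slope $y$.

Take $\gamma_1=0$. Given $\gamma_{k-1}$, let $\gamma_k$ have slope $u_k$ on the two end intervals of length $1/(2k)$. Divide the remaining interval into $L$ cells $[a,a+\ell]$ of equal length, and on each cell put
$$\gamma_k(a+\ell t)=\gamma_k(a)+\ell\gamma_{k-1}(t),\qquad 0\le t\le1 .$$
Then $\gamma_k(1)=u_k/k+(1-1/k)y_{k-1}=y_k$.

Compare $\gamma_k$ with the three-sided polygon $\bar\gamma$ which has the same end pieces and has slope $y_{k-1}$ between them. By (3), all slopes of $\bar\gamma$ satisfy $d\le2\delta$. The difference $\gamma_k-\bar\gamma$ vanishes on the end intervals. Its values lie in $\ell B$, where $B=\{\gamma_{k-1}(t)-ty_{k-1}\mid 0\le t\le1\}$ is compact. Over an interval containing $0$ or $1$, the slopes of $\gamma_k$ and $\bar\gamma$ therefore differ by a vector $\theta b$ with $b\in B$ and $|\theta|\le2k/L$. For large $L$ this gives the bound $3\delta$.

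A slope over an interval contained in one cell is a slope of $\gamma_{k-1}$. Any other slope is a convex combination of $u_k$, of $y_{k-1}$, and of at most two slopes of $\gamma_{k-1}$ over intervals containing $0$ or $1$. By (3) it satisfies $d\le\delta+\delta+3\delta+3\delta$. This completes the induction, and $\gamma=\gamma_m$ has the required properties. $\square$

PROOF OF THEOREM 3.1. – a) $\Rightarrow$ b). Let $f$ be as in b). It is continuous, so the closed linear span $F_0$ of its range is separable. Since $F_0\setminus\{0\}$ is a Lindelöf space, some sequence $(\varphi_n)$ in $F'$ separates the points of $F_0$. The functions $\varphi_n\circ f$ are strictly lipschitzian, hence locally Lipschitz [18, 1.5]. So they are all Gâteaux differentiable at each $x$ outside an Aronszajn null set.

Fix such an $x$. By proposition 1.3, every net $t_j\downarrow0$ has a subnet along which $q_f(t_j,x;\cdot)$ converges to a tangent $g$. This tangent has its values in $F_0$ and satisfies $\varphi_n\circ g=(\varphi_n\circ f)'(x)$ for all $n$. These equations determine $g$ and show that it is linear. Hence $q_f(t,x;\cdot)\to g$ as $t\downarrow0$. As $g$ is continuous, it is the Gâteaux derivative of $f$ at $x$.

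b) $\Rightarrow$ c). A curve with compact slopes is strictly lipschitzian at every point.

c) $\Rightarrow$ a). Suppose that $F'$ annihilates some $e\ne0$. As in [3] we superpose periodic curves at widely separated scales. Here we alternate their signs.

Choose $\varepsilon_k>0$ with $\sum_{k\ge1}\varepsilon_k\le\|e\|/8$. Apply lemma 3.2 with $\varepsilon_k$ to obtain $\gamma^{(k)}$ and $M_k$. Let $b_k$ be the $1$-periodic extension of $x\mapsto xe-\gamma^{(k)}(x)$. The slopes of its sides are within $\varepsilon_k$ of $e$. Its slopes over subintervals of $[0,1]$ satisfy $d\le\varepsilon_k$, because $y\mapsto e-y$ preserves the segment. Every slope of $b_k$ is a convex combination of $0$ and at most two of these.

Put $f_k(x)=N_k^{-1}b_k(N_kx)$, $t_k=1/(M_kN_k)$ and $t_0=1$. Choose the integers $N_k$ successively so large that $t_k\le t_{k-1}/2$ and $\|f_k(x)/t_{k-1}\|\le\varepsilon_k$ for all $x$. An interval of length at most $t_k$ overlaps at most two sides of $f_k$. So for every $x$ we have
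$$\begin{aligned}
\|q_{f_k}(t,x;1)-e\|&\le2\varepsilon_k&&\text{if } t\le t_k,\\
d(q_{f_k}(t,x;1))&\le2\varepsilon_k&&\text{for all } t,\\
\|q_{f_k}(t,x;1)\|&\le2\varepsilon_k&&\text{if } t\ge t_{k-1}.
\end{aligned}\tag{4}$$
The series $f=\sum_{k\ge1}(-1)^{k-1}f_k$ converges uniformly.

Fix $t$ and $x$. By (4), $q_{f_k}(t,x;1)$ is within $2\varepsilon_k$ of $\theta_ke$, where $(\theta_k)$ has the form $1,\dots,1,\theta,0,0,\dots$ with $0\le\theta\le1$. Every alternating tail of such a sequence has its sum in $[-1,1]$. Hence all slopes of $\sum_{k>m}(-1)^{k-1}f_k$ are within $2\sum_{k>m}\varepsilon_k$ of the segment joining $-e$ and $e$. The slopes of the sum of the first $m$ terms form a bounded subset of a finite dimensional space. Since $m$ is arbitrary, the slopes of $f$ form a totally bounded set. Thus $f$ has compact slopes.

Finally, (4) shows that for every $x$ the vector $q_f(t_k,x;1)$ is within $\|e\|/4$ of $e$ when $k$ is odd, and within $\|e\|/4$ of $0$ when $k$ is even. So $f$ has no one-sided derivative at any point. $\square$

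REMARKS.

1) Theorem 3.1 gives differentiability in $\ell_p$ and in the Hardy spaces $H_p$ for $0<p<1$, where general Lipschitz curves may be nowhere differentiable [3].

2) The space of RIBE [16] contains a line which is annihilated by the dual, and its quotient by this line is $\ell_1$. It satisfies the assumption of theorem 2.3 but not assertion a). It therefore contains a curve with compact slopes which has a linear tangent at every point and a derivative at none.

## 4. – The case of Orlicz spaces.

Let $\phi$ be a continuous, concave, nondecreasing function on $[0,\infty[$ which vanishes exactly at $0$. We denote by $L_\phi$ the F-space of classes of measurable functions $y$ on $[0,1]$ with $\|y\|=\int_0^1\phi(|y|)<\infty$.

**4.1. THEOREM.** – *The following assertions are equivalent:*

a) $\int_1^\infty\phi(s)s^{-2}\,ds=\infty$;

b) *$L_\phi$ has the tangent property;*

c) *every curve $f:\mathbb R\to L_\phi$ with compact slopes has a linear tangent at some point.*

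PROOF. – a) $\Rightarrow$ b). Take $\mathcal M,\nu,X,X_1,X_2$ as in lemma 2.2. The three mappings are uniform limits of simple Borel mappings, so they have jointly measurable versions on $\mathcal M\times[0,1]$. Let $P$ be the product of $\nu$ and Lebesgue measure. We obtain three real random variables with the same law, such that $2X=X_1+X_2$ and $\int\phi(|X|)\,dP<\infty$. They need not be integrable, but we claim that
$$\liminf_{R\to\infty}R\,P(|X|>R)=0. \tag{5}$$
Otherwise $P(|X|>R)\ge c/R$ for some $c>0$ and all $R\ge R_0$. Then $\max(|X|,R_0)$ dominates in law the function $c/\omega$ on $]0,1]$. This would give
$$\int\phi(|X|)\,dP+\phi(R_0)\ge\int_0^1\phi(c/\omega)\,d\omega=c\int_c^\infty\phi(s)s^{-2}ds=\infty .$$

Put $\psi(s)=(1+s^2)^{1/2}$ and $\psi_R=\min(\psi,\psi(R))$. The bounded variable $\psi_R(X_1)+\psi_R(X_2)-2\psi_R(X)$ has integral zero and is at least $-2\psi(R)$. On $B_R=\{|X_1|\le R,\ |X_2|\le R\}$ it equals
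$$\Gamma=\psi(X_1)+\psi(X_2)-2\psi(X)\ge0 .$$
Hence $\int_{B_R}\Gamma\,dP\le4\psi(R)P(|X|>R)$. By (5), $\Gamma=0$ almost everywhere. Strict convexity of $\psi$ gives $X_1=X_2$ almost everywhere, and lemma 2.2 applies.

b) $\Rightarrow$ c). This follows from proposition 1.3.

c) $\Rightarrow$ a). Suppose that the integral converges. Then
$$\eta(R)=4\int_R^\infty\phi(s)s^{-2}ds+\phi(2/R)$$
decreases to zero. Fix $\lambda\ge4$ with $\eta(\lambda/2)\le\phi(2)/3$. Let $b$ be the $1$-periodic function equal to $1$ on $[0,1/2[$ and to $0$ on $[1/2,1[$. Put
$$f(x)(\omega)=\sum_{k\ge0}\lambda^{-k}b(\lambda^kx+\omega),\qquad\Delta(u,x)(\omega)=\frac{b(x+u+\omega)-b(x+\omega)}u .$$
Then
$$q_f(t,x;1)=\sum_{k\ge0}\Delta(\lambda^kt,\lambda^kx). \tag{6}$$
We have $|\Delta(u,x)|\le1/u$ and
$$\|\Delta(u,x)\|\le2u\,\phi(1/u)\le4\int_{1/u}^{2/u}\phi(s)s^{-2}ds .$$
Let $R>1$. Apply the first bound to the terms of (6) with $\lambda^kt\ge R$, and the second to those with $\lambda^kt\le1/R$. The sum of all these terms has F-norm at most $\eta(R)$. The number of remaining terms is bounded in terms of $R$. They lie in the set $\{\Delta(u,x)\mid 1/R\le u\le R,\ x\in\mathbb R\}$, which is compact because $\Delta$ is continuous and is periodic in $x$. Therefore $f$ has compact slopes.

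Since $\Delta(1,x)=0$ and $|\Delta(1/2,x)|=2$, the same estimate gives, for all $x$ and all $k\ge0$,
$$\|q_f(\lambda^{-k},x;1)\|\le\tfrac13\phi(2),\qquad\|q_f(\lambda^{-k}/2,x;1)\|\ge\tfrac23\phi(2).$$
Let $g=\lim q_f(t_j,x_j;\cdot)$ be a tangent at any point, with $t_j\le1$. Choose $s_j\in[1/\lambda,1]$ such that $s_jt_j$ is a power of $1/\lambda$. Passing to a subnet, assume that $s_j\to s$. The mappings $q_f(t_j,x_j;\cdot)$ are equicontinuous, because the slopes of $f$ form a bounded set. Hence
$$g(s)/s=\lim q_f(s_jt_j,x_j;1),\qquad g(s/2)/(s/2)=\lim q_f(s_jt_j/2,x_j;1).$$
These two vectors have different F-norms, so $g$ is not linear. $\square$

REMARK. – The spaces $L_p$, $0<p<1$, do not have the tangent property. For $\phi(s)=s/\log(3+s)$ the space $L_\phi$ has it, although its dual is trivial because $\phi(s)/s\to0$ (see [11]).

## 5. – Failure of the isomorphism theorem for $p$-Banach spaces.

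Fix $0<p<1$. A *$p$-Banach space* is a complete quasi-normed space in which $\|\cdot\|^p$ is subadditive.

**5.1. THEOREM.** – *There are two nonisomorphic separable $p$-Banach spaces and a bijection $f$ between them such that $f$ and $f^{-1}$ are Lipschitz and have compact slopes. In particular $f$ and $f^{-1}$ are strictly lipschitzian at every point.*

We follow the scheme of [1], [9] and [4], which uses a quotient mapping with a Lipschitz section and no continuous linear one. The new point is to give the section compact slopes without creating a linear section.

Let $H_n$ be the Euclidean space $\mathbb R^n$, with norm $|\cdot|$ and canonical basis $(e_i)$. A *molecule* is a measure $(\delta_x-\delta_y)/|x-y|$ with $x\ne y$ in $H_n$. On the linear span of the molecules put
$$\|\mu\|=\inf\Big\{\big(\textstyle\sum|a_l|^p\big)^{1/p}\ \Big|\ \mu=\sum a_lm_l,\ \text{the } m_l\text{ being molecules}\Big\}.$$
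The completion $G_n$ is the Lipschitz free $p$-space of [4], a separable $p$-Banach space. A real Lipschitz function $\varphi$ on $H_n$ acts on $G_n$, with $|\langle\varphi,\mu\rangle|\le\mathrm{Lip}(\varphi)\|\mu\|$. The barycenter $\beta(\delta_x-\delta_y)=x-y$ extends to a linear contraction $\beta:G_n\to H_n$.

The first lemma is a finite dimensional counterpart of the obstructions to linear lifting found in [4] and [2].

**5.2. LEMMA.** – *Let $C\ge1$. For $n$ large enough there are no $\mu_1,\dots,\mu_n\in G_n$ such that $\beta\mu_i=e_i$ for all $i$ and*
$$\Big\|\sum_{i\in I}\mu_i\Big\|\le C(\operatorname{card}I)^{1/2}\quad\text{for all } I\subset\{1,\dots,n\}.$$

PROOF. – Suppose that such elements exist. Fix an integer $k>36C^2$ and an integer $M$ with $2CM^{1-1/p}\le1/20$. Put $\theta=1/(20kC)$.

Each $\mu_i$ is within $1/20$ of a finite combination $\sum a_lm_l$ with $\sum|a_l|^p\le(2C)^p$ and $|a_1|\ge|a_2|\ge\cdots$. Then $\sum|a_l|\le2C$ and $\sum_{l>M}|a_l|\le2CM^{1-1/p}$. Put $\mu_i'=\sum_{l\le M}a_lm_l$, and let $S_i$ be the set of the at most $2M$ points occurring in these molecules. For every Lipschitz function $\varphi$,
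$$|\langle\varphi,\mu_i-\mu_i'\rangle|\le\mathrm{Lip}(\varphi)/10. \tag{7}$$

Call a triple $(i,i',j)$ of distinct indices *bad* if the coordinate function $x_j$ is not $\theta$-Lipschitz on $S_i\cup S_{i'}$. For two given points $x,y$, at most $\theta^{-2}$ indices $j$ satisfy $|x_j-y_j|>\theta|x-y|$. So there are at most $(4M/\theta)^2n^2$ bad triples. A uniformly chosen set of $k$ indices contains a given triple with probability at most $(k/n)^3$. If $n>(4M/\theta)^2k^3$, some set $I$ of $k$ indices therefore contains no bad triple.

On $\bigcup_{i\in I}S_i$ the function $\sum_{j\in I}x_j$ has Lipschitz constant at most $2+k\theta\le3$. Extend it from this set to a $3$-Lipschitz function $\varphi$ on $H_n$.

Let $i\in I$. By (7), $\langle x_i,\mu_i'\rangle\ge9/10$. For $j\in I\setminus\{i\}$ the function $x_j$ is $\theta$-Lipschitz on $S_i$, since $k\ge3$. Hence $|\langle x_j,\mu_i'\rangle|\le2C\theta$. It follows that $\langle\varphi,\mu_i'\rangle\ge8/10$, and (7) gives $\langle\varphi,\mu_i\rangle\ge1/2$. Summing over $I$ we get $k/2\le3C\sqrt k$, contrary to the choice of $k$. $\square$

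**5.3. LEMMA.** – *For each $n$ and each $\varepsilon>0$ there are a separable nonatomic probability space $(\Omega,P)$ and a mapping $\sigma:H_n\to L_p(\Omega;G_n)$ with compact slopes such that:*

i) *$\sigma(0)=0$, and $\beta\circ\sigma(x)=x$ almost everywhere for each $x$;*

ii) *for $t>0$, $x\in H_n$ and $|v|=1$ there is a measurable function $m$, with values in the unit ball of $G_n$, such that $\int\|q_\sigma(t,x;v)-m\|^p\,dP\le\varepsilon$.*

PROOF. – The letter $c$ denotes constants depending only on $n$ and $p$. Let $A:H_n\to G_n$ be linear with $Ae_i=\delta_{e_i}-\delta_0$, and put $z(x)=\delta_x-\delta_0-Ax$. Then $\beta\circ z=0$ and $z$ is $c$-Lipschitz.

Let $N\ge1$ be an integer, $\lambda=2^N$ and $\Omega_0=[0,1[^n$. Write $\{x\}\in\Omega_0$ for the fractional part of $x$. Define the periodic step function
$$b(x)=z\big(\lambda^{-1}\lfloor\lambda\{x\}\rfloor\big),$$
where integer parts are taken coordinatewise. It is bounded by $c$. Fix a unit vector $v$, and for $\omega\in\Omega_0$ put
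$$\Delta(u,x)(\omega)=\frac{b(x+uv+\omega)-b(x+\omega)}{u},\qquad m(u,x)(\omega)=\frac{\delta_{\xi+uv}-\delta_\xi}{u},$$
where $\xi=\{x+\omega\}$. We claim that in $L_p(\Omega_0;G_n)$
$$\begin{aligned}
\|\Delta(u,x)\|_p^p&\le c\,u^{-p}&&\text{if } u>1,\\
\|Av+\Delta(u,x)-m(u,x)\|_p^p&\le c\,[(\lambda u)^{-p}+u^{1-p}]&&\text{if } 1/\lambda<u\le1,\\
\|\Delta(u,x)\|_p^p&\le c\,(\lambda u)^{1-p}&&\text{if } u\le1/\lambda .
\end{aligned}\tag{8}$$

The first estimate is clear. Let $u\le1$. The points $x+\omega$ and $x+uv+\omega$ lie in different cubes of the integer lattice with probability at most $nu$. This event contributes at most $cu^{1-p}$ to either of the other integrals. Suppose that they lie in the same cube. Since
$$m(u,x)(\omega)=Av+u^{-1}[z(\xi+uv)-z(\xi)],$$
the function in the second line then has quasi-norm at most $c/(\lambda u)$. This proves the second estimate. If $u\le1/\lambda$, then $\Delta(u,x)(\omega)$ also has quasi-norm at most $c/(\lambda u)$. It vanishes unless the two points lie in different cubes of the lattice $\lambda^{-1}\mathbb Z^n$, which happens with probability at most $n\lambda u$. This proves the third estimate.

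Give $\Omega=\Omega_0\times\{0,\dots,N-1\}$ the uniform probability, and put
$$\sigma(x)(\omega,j)=Ax+\sum_{k\in j+N\mathbb Z}2^k\,[b(2^{-k}x+\omega)-b(\omega)].$$
The series converges in $L_p$ by the first and third estimates, and i) holds. Moreover
$$q_\sigma(t,x;v)(\cdot,j)=Av+\sum_{k\in j+N\mathbb Z}\Delta(2^{-k}t,2^{-k}x). \tag{9}$$

For each $j$, exactly one $k\in j+N\mathbb Z$ satisfies $1/\lambda<2^{-k}t\le1$. With this $k$ define $m(\cdot,j)=m(2^{-k}t,2^{-k}x)$. The values of $m$ are molecules. If $\rho(u)$ denotes the right-hand side of (8), then
$$\int\|q_\sigma(t,x;v)-m\|^p\,dP\le\frac1N\sum_{k\in\mathbb Z}\rho(2^{-k}t)\le\frac cN .$$
Indeed, the sum splits into four geometric sums whose largest terms are at most $c$. Fixing $N\ge c/\varepsilon$ gives ii).

With $N$ fixed, (8) shows that the terms of (9) with $2^{-k}t\notin[1/R,R]$ have a sum tending to zero as $R\to\infty$, uniformly in $t$ and $x$. The number of other terms is bounded in terms of $R$. They lie in a compact set, since $\Delta$ is continuous with values in $L_p$ and periodic in $x$. Hence $\sigma$ has compact slopes. $\square$

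PROOF OF THEOREM 5.1. – Let $\Omega_n$ and $\sigma_n$ be given by lemma 5.3 with $\varepsilon=2^{-n}$. On $L_p(\Omega_n;G_n)$ put
$$\|y\|_{(n)}^p=\sup\Big\{2^n\int_B\|y\|^p\,dP\ \Big|\ P(B)=2^{-n}\Big\}.$$
This is an equivalent $p$-norm, since $\|y\|_p^p\le\|y\|_{(n)}^p\le2^n\|y\|_p^p$. By ii),
$$\|\sigma_n(x)-\sigma_n(x')\|_{(n)}^p\le2|x-x'|^p. \tag{10}$$

Let $Y_n$, with this $p$-norm, be the closed subspace of those $y$ for which $\beta\circ y$ is almost everywhere equal to a constant $Q_ny$. Then $Q_n:Y_n\to H_n$ is a contraction. Its kernel $Z_n=L_p(\Omega_n;\ker\beta)$ has trivial dual, by the argument of DAY [7]: splitting $\Omega_n$ suitably, one writes any $y\in Z_n$ as the average of $k$ elements of $Z_n$ of $L_p$ quasi-norm $k^{1-1/p}\|y\|_p$.

Let $Y$, $Z$, $H$ be the $\ell_p$-sums of the spaces $Y_n$, $Z_n$, $H_n$. They are separable $p$-Banach spaces. Define $Q:Y\to H$ and $\sigma:H\to Y$ coordinatewise. Then $\ker Q=Z$ and $Q\circ\sigma=\mathrm{Id}_H$, and $\sigma$ is Lipschitz by (10).

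For $v=(v_n)\in H$, the $n$-th coordinate of $q_\sigma(t,x;v)$ stays in a compact set, and the $p$-th power of its quasi-norm is at most $2|v_n|^p$. Since $\sum|v_n|^p<\infty$, the mapping $\sigma$ has compact slopes. So the mutually inverse mappings
$$f(y)=(y-\sigma(Qy),\,Qy),\qquad f^{-1}(z,x)=z+\sigma(x)$$
between $Y$ and $Z\times H$ are Lipschitz and have compact slopes.

Suppose that $Y$ and $Z\times H$ are isomorphic. We have $Z'=\{0\}$, while $H'$ separates points. In each of the two spaces, $Z$ is therefore the common kernel of all continuous linear forms. It follows that $Z$ is complemented in $Y$. By the open mapping theorem, $Q$ has a continuous linear right inverse. Taking coordinates, we obtain $C\ge1$ and linear right inverses $R_n$ of $Q_n$ with $\|R_n\|\le C$ for all $n$.

Put $y_i=R_ne_i$. By the definition of $\|\cdot\|_{(n)}$, for each nonempty $I\subset\{1,\dots,n\}$ the set
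$$\Big\{\omega\in\Omega_n\ \Big|\ \big\|\textstyle\sum_{i\in I}y_i(\omega)\big\|>C(\operatorname{card}I)^{1/2}\Big\}$$
has probability less than $2^{-n}$. So there is a point $\omega$ outside all these sets at which $\beta y_i(\omega)=e_i$ for every $i$. For large $n$ the elements $\mu_i=y_i(\omega)$ contradict lemma 5.2. $\square$

REMARK. – The proof of theorem 2.4 shows that any linear tangent of $f$ would be an isomorphism. The mapping $f$ therefore has no linear tangent at any point.

## REFERENCES

[1] I. AHARONI – J. LINDENSTRAUSS, *Uniform equivalence between Banach spaces*, Bull. Amer. Math. Soc., **84** (1978), pp. 281–283.

[2] F. ALBIAC – J. L. ANSORENA – M. CÚTH, *Structural consequences of the Schur $p$-property for Lipschitz-free $p$-spaces*, arXiv:2609.10747 (2026).

[3] F. ALBIAC – J. L. ANSORENA – P. WALD, *Differentiability of Lipschitz curves in $p$-Banach spaces*, arXiv:2609.26992 (2026).

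[4] F. ALBIAC – N. J. KALTON, *Lipschitz structure of quasi-Banach spaces*, Israel J. Math., **170** (2009), pp. 317–335.

[5] N. ARONSZAJN, *Differentiability of Lipschitzian mappings between Banach spaces*, Studia Math., **57** (1976), pp. 147–190.

[6] Y. BENYAMINI – J. LINDENSTRAUSS, *Geometric Nonlinear Functional Analysis*, vol. 1, Amer. Math. Soc., Providence, 2000.

[7] M. M. DAY, *The spaces $L^p$ with $0<p<1$*, Bull. Amer. Math. Soc., **46** (1940), pp. 816–823.

[8] N. DUNFORD – J. T. SCHWARTZ, *Linear Operators*, part I, Interscience, New York, 1958 (for the Markov–Kakutani theorem and the open mapping theorem in F-spaces).

[9] G. GODEFROY – N. J. KALTON, *Lipschitz-free Banach spaces*, Studia Math., **159** (2003), pp. 121–141.

[10] N. J. KALTON, *Curves with zero derivative in F-spaces*, Glasgow Math. J., **22** (1981), pp. 19–29.

[11] N. J. KALTON – N. T. PECK – J. W. ROBERTS, *An F-space Sampler*, London Math. Soc. Lecture Notes 89, Cambridge Univ. Press, 1984.

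[12] OPENAI, *Lipschitz equivalent separable Banach spaces need not be linearly isomorphic*, preprint, github.com/openai/math (2026).

[13] Z. PÁLES – V. ZEIDAN, *Infinite dimensional Clarke generalized Jacobian*, J. Convex Anal., **14** (2007), pp. 433–454.

[14] D. PREISS, *Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities*, Ann. of Math., **125** (1987), pp. 537–643.

[15] J. W. ROBERTS, *A compact convex set with no extreme points*, Studia Math., **60** (1977), pp. 255–266.

[16] M. RIBE, *Examples for the nonlocally convex three space problem*, Proc. Amer. Math. Soc., **73** (1979), pp. 351–355.

[17] R. TANAKA, *Nonisomorphic separable Banach spaces at Lipschitz distance one*, arXiv:2611.06493 (2026).

[18] L. THIBAULT, *Subdifferentials of compactly Lipschitzian vector-valued functions*, Ann. Mat. Pura Appl., **125** (1980), pp. 157–192.

[19] L. THIBAULT, *On generalized differentials and subdifferentials of Lipschitz vector-valued functions*, Nonlinear Anal., **6** (1982), pp. 1037–1053.
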